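# CRITERION-AWARE FACTORIAL OPTIMIZATION: THE OPTIMAL SAMPLE COMPLEXITY FOR EVERY INTERACTION GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In criterion-aware factorial optimization, each of several binary criteria follows its own logistic model in $m$ two-level factors. The goal is to find, with confidence $1-\alpha$, a configuration whose weighted pass probability is within $\eta$ of the best. We determine the cost of this task for small $\eta$, up to universal constants, for every choice of pairwise interactions. With $d$ coefficients per criterion and at least two criteria of positive weight, the minimax number of queries has order

$$\frac{\big(\sum_{j}\sqrt{1+\deg j}\,\big)^2+d\log(1/\alpha)}{\eta^2},$$

where $\deg j$ counts the interactions that contain factor $j$. The constants do not depend on the number of criteria, their weights or the range of the logits. The lower bound holds against all adaptive algorithms. The formula fails for a single criterion, which is cheaper by a factor of at least order $\log m$ on some graphs.

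## 1 INTRODUCTION

A prompt for a generative system can be assembled from on/off design choices, and the output can be graded against a checklist. Anonymous (2027) model each of the $Q$ checklist items by a logistic regression with main effects and pairwise interactions. Their main theorem shows that the FACT-UCB algorithm stops with an $\eta$-optimal configuration with probability $1-\alpha$.

For logits bounded by $H$ and small $\eta$, the budget in that theorem has order at least

$$e^{2H}\,m^2\big(m^2+\log(Q/\alpha)\big)\,\eta^{-2}\log(1/\eta)$$

(see Section 4). The theorem also needs a known $H$, a forced-exploration condition and a condition on the uncertainty estimates. It has no matching lower bound.

We find the optimal budget, and we allow the experimenter to include any set of pairwise interactions. This set is a graph on the factors, and the answer depends on it only through its degrees. Write

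$$W=\sum_{j=1}^m\sqrt{1+\deg j},\qquad \mathcal T=W^2+d\log(1/\alpha).\tag{1}$$

Our results are the following.

- A new algorithm uses $O(\mathcal T/\eta^2)$ queries, plus a term polylogarithmic in $1/\eta$. Only that second term involves $H$, and neither involves $Q$. With all pairs present, the leading term is $m^2(m+\log(1/\alpha))/\eta^2$ (Theorem 1).
- Repeating the algorithm recovers the best configuration that meets pass-probability constraints, without knowledge of the gap (Corollary 1).
- On every graph, two criteria force every adaptive algorithm to use $\Omega(\mathcal T/\eta^2)$ queries for small $\eta$ (Theorem 2).
- On some graphs, one criterion is cheaper than two by an unbounded factor (Theorem 3).

**Related works.** For one criterion, the fixed-design bounds of Jun et al. (2021) and the designs of Mason et al. (2022) give the worst-case leading term $d(m+\log(1/\alpha))/\eta^2$ on the cube. The bounds of Liu et al. (2026) for general action sets correspond to $\tilde O(d^2/\eta^2)$. We always have $W^2\le2dm$, and the gain can be polynomial. If the interactions form a clique on $m^{2/3}$ factors, then $W^2\asymp m^2$ while $dm\asymp m^{7/3}$.

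For linear rewards, Maiti et al. (2026) show that a Gaussian width determines the cost of *non-adaptive* identification. They prove adaptive lower bounds for several particular action sets, and show that adaptivity can gain a polynomial factor on others. Van Doornmalen et al. (2026) determine the cost of *estimating* a low-degree Boolean polynomial in the supremum norm. Estimation lower bounds do not imply optimization lower bounds. Meisami (2026) combines moment-matching priors with a hybrid argument to bound the cost of estimating the optimal value on the cube. Our lower bound uses both ideas, but matches moments jointly across coordinates by means of a code. A second criterion then enforces that code. We credit other standard tools where they are used.

## 2 PROBLEM FORMULATION

Let $m\ge4$ and let $\mathbb G=([m],E)$ be a known graph. For $\delta\in\{0,1\}^m$, put

$$z(\delta)=\big(1,\ (\delta_j)_{j\in[m]},\ (\delta_i\delta_j)_{ij\in E}\big)\in\mathbb R^d,\qquad d=1+m+|E|.$$

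The complete graph gives the model of Anonymous (2027). As in that paper, the available configurations form a set $\mathcal D\subseteq\{0,1\}^m$ whose features span $\mathbb R^d$.

Criterion $q\in[Q]$ has an unknown logit $f_q(\delta)=z(\delta)^\top\beta_q$ and pass probability $p_q=\sigma(f_q)$, where $\sigma(x)=1/(1+e^{-x})$. For known weights $w_q\ge0$ with sum one, the objective is $V=\sum_qw_qp_q$.

In round $t$ an algorithm queries $\delta_t\in\mathcal D$ and sees binary labels $A_{t1},\dots,A_{tQ}$. It stops at a time $\tau$ and returns $\widehat\delta$. Throughout, $\eta,\alpha\in(0,1/4]$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 3 METHOD

**Levels.** Number the factors in order of nonincreasing degree, and let $k_\ell=2^\ell\lceil\log(8/\alpha)\rceil$. The *level* of a feature is the least $\ell\ge0$ such that it involves only the first $k_\ell$ factors. Sort the coordinates of $z$ by level, and let $d_\ell$ count those of level $\ell$. With $\ell$ ranging over nonempty levels, set

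$$S=\sum_\ell\sqrt{k_\ell d_\ell},\qquad c_\ell=1+\frac dS\sqrt{\frac{k_\ell}{d_\ell}}.$$

For $G\succ0$, let $G_{\le\ell}$ be its principal block on levels at most $\ell$. With $\det G_{\le-1}=1$, define

$$\varphi(G)=\sum_\ell c_\ell\log\frac{\det G_{\le\ell}}{\det G_{\le\ell-1}}.\tag{2}$$

The level-$\ell$ part of the estimation error takes only $2^{k_\ell}$ values, so low levels need smaller union bounds. The weights $c_\ell$ allocate precision accordingly.

The summands of (2) are subset D-criteria (Kiefer, 1961). We average them over $q$, as in compound design (Läuter, 1974), and increase the average by vertex steps (Wynn, 1970).

**Fitting.** A *batch* consists of $B$ queries of one configuration. If a criterion passes $X$ times, we estimate its logit by

$$Y(X)=\sum_{j=1}^{X}\frac1j-\sum_{j=1}^{B-X}\frac1j.\tag{3}$$

Replacing logarithms by harmonic numbers is a classical bias correction (see Grassberger, 2003). To *fit* a criterion from batches at $\delta_i$ with weights $\omega_i$, minimize $\sum_i\omega_i(Y_i-z(\delta_i)^\top\beta)^2$ and return the function $z(\cdot)^\top\beta$.

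**Parameters.** For a sufficiently large universal $C_1$, put

$$\Gamma=128\log\frac{2^{m+10}}{\alpha\eta},\qquad n=\frac{C_1\mathcal T}{\eta^2},\qquad \theta=\min\Big\{1,\sqrt{d\Gamma\log(1+n)/n}\Big\},$$

$$\rho=\max\{1,80\theta/\eta\},\qquad s=\theta n/d.$$

**Algorithm 1** Layered compound design

1. Choose a *base list* $\delta^1,\dots,\delta^{2d}\in\mathcal D$, with repetitions allowed, that maximizes the determinant of $G_0=\rho^2\Gamma\sum_iz(\delta^i)z(\delta^i)^\top$.
2. Sweep through the list repeatedly, querying each entry once per sweep. Call $q$ *resolved* when every entry has given it at least $8\rho^2\Gamma$ passes and at least $8\rho^2\Gamma$ failures. End after the first sweep at which the resolved criteria have weight at least $1-\eta/8$. Let $B_0$ be the number of sweeps.
3. Draw a fresh batch of size $B_0$ at each entry, and fit pilots $\widetilde f_q$ with weights $\rho^2\Gamma$. Set $u_q(\delta)=\sigma'(\widetilde f_q(\delta))$ if this number is at least $\theta$, and $u_q(\delta)=0$ otherwise.
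4. For a measure $\nu$ on $\mathcal D$, write
$$G_q(\nu)=G_0+\sum_\delta\nu(\delta)u_q(\delta)z(\delta)z(\delta)^\top,$$
$$\Delta_q(\delta)=\varphi\big(G_q(\nu)+s\,u_q(\delta)z(\delta)z(\delta)^\top\big)-\varphi\big(G_q(\nu)\big).$$
Start from $\nu=0$. While some $\delta$ has $\sum_qw_q\Delta_q(\delta)>5\theta$, replace $\nu$ by $(1-\theta/d)(\nu+s\mathbf 1_\delta)$.
5. Draw fresh batches of size $B_0$ on the base list, and of size $\lceil3\max\{\nu(\delta),\Gamma/\theta\}\rceil$ on the support of $\nu$. Fit $\widehat f_q$ from them, with respective weights $\rho^2\Gamma$ and $\nu(\delta)u_q(\delta)$.
6. Return $\widehat V=\sum_qw_q\sigma(\widehat f_q)$ and a maximizer $\widehat\delta$ of $\widehat V$.

## 4 FIXED-CONFIDENCE ANALYSIS

Of the three assumptions in Anonymous (2027), we keep only the first.

**(A1)** Given the information $\mathcal F_{t-1}$ that determines $\delta_t$, we have $\mathbb E[A_{tq}\mid\mathcal F_{t-1}]=p_q(\delta_t)$ for each $q$. Also $|f_q|\le H$ on $\mathcal D$.

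The joint law of the $Q$ labels is otherwise arbitrary. Algorithm 1 does not use $H$. Put

$$\kappa=1/\sigma'(H)\le4e^H,\qquad \Lambda=m+\log\frac1{\alpha\eta}.$$

**Theorem 1 (Upper bound).** *Under (A1), with probability at least $1-\alpha$, Algorithm 1 makes at most*

$$N(\eta,\alpha)=C\left[\frac{\mathcal T}{\eta^2}+\kappa\,\frac{d^2\Lambda^2}{\mathcal T}\log\frac{\mathcal T}{\eta}\right]\tag{4}$$

*queries and satisfies $\max_{\mathcal D}|\widehat V-V|\le\eta/2$. On this event $\widehat\delta$ is $\eta$-optimal.*

To compare with FACT-UCB, we briefly use the notation and equation numbers of Anonymous (2027). Taking traces in their (A2) gives $L_E^2\ge d\gamma$, so $h_N(\alpha)\ge d/2+\log(Q/\alpha)$. Their (13) gives $4\overline c^{\,2}\kappa_N^2\ge h_N(\alpha)/\mu_H^2$, where $1/\mu_H$ is our $\kappa$. Every budget allowed by their (15) therefore satisfies

$$N\ge\kappa^2\,d\,\big(d/2+\log(Q/\alpha)\big)\,\eta^{-2}\log(N/n_0).$$

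For the complete graph, fixed $\alpha$ and $\eta\to0$, Theorem 1 saves a factor of at least order $\kappa^2m\log(1/\eta)$.

Now suppose that each criterion in a set $\mathcal M$ must satisfy $p_q\ge\tau_q$. Say that $\delta^\star$ has *margin* $\Delta\in(0,1]$ if the following hold:

- $p_q(\delta^\star)\ge\tau_q+\Delta$ for all $q\in\mathcal M$.
- Every other $\delta$ has $V(\delta)\le V(\delta^\star)-\Delta$, or has $p_q(\delta)\le\tau_q-\Delta$ for some $q\in\mathcal M$.

**Corollary 1 (Constrained exact recovery).** *Assume (A1), and let $\delta^\star$ have margin $\Delta$. Put $J=\lceil\log_2(2/\Delta)\rceil$. An algorithm that knows neither $H$ nor $\Delta$ returns $\delta^\star$, with probability at least $1-\alpha$, within*

$$(1+|\mathcal M|)\sum_{j=1}^JN\Big(2^{-j-1},\frac{\alpha}{2j^2(1+|\mathcal M|)}\Big)$$

*queries.*

For the lower bound take $\mathcal D=\{0,1\}^m$. Let $N^\star(\eta,\alpha)$ be the least $N$ for which some algorithm, given $\mathbb G,w,H$, satisfies

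$$\mathbb P\big(\tau\le N,\ \max V-V(\widehat\delta)\le\eta\big)\ge1-\alpha$$

on every instance obeying (A1).

**Theorem 2 (Lower bound).** *Let $H>0$ and $h=\min\{H,1\}$. Suppose that, for some integer $r\ge1$, there are $2r$ disjoint groups of criteria, each of weight at least $\omega>0$. Then, for every graph $\mathbb G$,*

$$N^\star(\eta,\alpha)\ge c\,\frac{\mathcal T}{\eta^2}\qquad\text{whenever}\qquad\eta\le\frac{c\,h^3\omega^2}{\sqrt m\;256^{\lceil m/r\rceil}}.\tag{5}$$

With two criteria, (5) requires $\eta$ to be exponentially small in $m$. With $Q\ge2m$ equal weights, we can take $r=m$ and $\omega=1/(4m)$, so $\eta\le ch^3m^{-5/2}$ suffices. Combining Theorem 1 with the case $r=1$ gives the characterization.

**Corollary 2 (Optimal sample complexity).** *For every graph, every $H>0$ and every $w$ with at least two positive entries,*

$$c\,\mathcal T\le\liminf_{\eta\to0}\eta^2N^\star(\eta,\alpha)\le\limsup_{\eta\to0}\eta^2N^\star(\eta,\alpha)\le C\,\mathcal T.$$

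The lower bound uses the concavity of $\sigma$ on the positive axis. Moving two logits in opposite directions, with their weighted mean fixed, lowers $V$. Main effects alone can therefore penalize every configuration that violates a chosen system of linear equations.

We use such equations to confine the good configurations to a low-rate code. One codeword is then hidden in Gaussian coefficients, without changing their low-order moments. Detecting it takes $\Omega(W^2/\eta^2)$ adaptive queries. The proofs are in Appendices A and B.

## 5 CASE STUDY: ONE CRITERION VERSUS TWO

Suppose that a few global factors, such as format and length, interact with every remaining factor.

**Theorem 3 (Separation).** *Let $\mathbb G$ be complete bipartite with sides of sizes $a=\lfloor\frac14\log_2m\rfloor$ and $m-a$. Take $H=1$, $\alpha=1/4$ and $m$ sufficiently large. With one criterion,*

$$\limsup_{\eta\to0}\eta^2N^\star\le Cm^2.$$

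*With at least two criteria of positive weight,*

$$\liminf_{\eta\to0}\eta^2N^\star\ge cm^2\log m.$$

With one criterion, a setting of the global factors can be scored without finding the best completion of it. A second criterion can couple the remaining factors, which removes this shortcut. The proof is in Appendix C.

## 6 CONCLUSION

With two or more criteria, the degree sequence of the interaction graph determines the cost of high-accuracy factorial optimization up to universal constants.

The match between the bounds is proved for small $\eta$ on the full cube, in the worst case over label dependence. We do not claim that the second term of (4) is optimal. The guarantee concerns a new algorithm, not FACT-UCB itself. That algorithm searches over $\mathcal D$, has large constants and has not been tested empirically. Sharp formulas for general graphs with one criterion, and for general higher-order interaction patterns, are not settled here.

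## APPENDIX A: PROOF OF THE UPPER BOUND

Auxiliary notation is local to each appendix. Write $v_q=\sigma'(f_q)=p_q(1-p_q)$. By (A1), once a sequence of queries is fixed, the labels of any one criterion are independent Bernoulli variables.

### A.1 The design

The definitions give the first two of the following relations:

$$\sum_\ell c_\ell d_\ell=2d,\qquad\sum_\ell\frac{k_\ell}{c_\ell}\le\frac{S^2}d,\qquad S^2\le18\mathcal T.\tag{6}$$

For the third, take $\ell\ge1$ and $k=k_{\ell-1}$. Every level-$\ell$ feature contains a factor in $(k,2k]$, so $d_\ell\le k(1+\deg k)$. Hence

$$\sqrt{k_\ell d_\ell}\le2\sqrt2\sum_{k/2<j\le k}\sqrt{1+\deg j}.$$

These ranges are disjoint, so $S\le\sqrt{k_0d}+3W$. Finally, $k_0\le4\log(1/\alpha)$.

The base list satisfies

$$z(\delta)^\top G_0^{-1}z(\delta)\le\frac1{\rho^2\Gamma}\qquad(\delta\in\mathcal D).\tag{7}$$

This follows from the standard exchange argument (Madan et al., 2019). Append $\delta$ to the list. The $2d+1$ leverages sum to $d$, and deleting a point multiplies the determinant by one minus its leverage. By maximality, the appended point has the least leverage, which is thus below $1/2$. That leverage is $x/(1+x)$ with $x=\rho^2\Gamma z(\delta)^\top G_0^{-1}z(\delta)$, so $x\le1$.

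For the final $\nu$, let $G_q(\nu)=L_qL_q^\top$ with $L_q$ lower triangular. Let $y_{q\ell}(\delta)$ be the level-$\ell$ block of $L_q^{-1}z(\delta)$. It depends only on the first $k_\ell$ factors. Put $g_{q\ell}(\delta)=u_q(\delta)\|y_{q\ell}(\delta)\|^2$.

**Lemma 1.** *Step 4 ends after at most $2d\log(1+n)/\theta$ updates, and $\nu$ has mass at most $n$. For each $\delta$ there is a set $\mathcal A(\delta)$ of criteria, of weight at most $8\theta$, such that*

$$\sum_{q\notin\mathcal A(\delta)}w_q\sum_\ell c_\ell\,g_{q\ell}(\delta)\le10d/n.$$

*Proof.* The mass bound is preserved because $(1-\theta/d)(n+s)\le n$.

Each ratio in (2) is the determinant of a Schur complement, so $\varphi$ is increasing in the semidefinite order. By (6), $\varphi(xG)=\varphi(G)+2d\log x$. Shrinking the measure therefore lowers $\sum_qw_q\varphi(G_q(\nu))$ by at most $-2d\log(1-\theta/d)\le4\theta$. Each full update raises this sum by more than $\theta$. By (7), $G_0\preceq G_q(\nu)\preceq(1+n)G_0$, which bounds the number of updates.

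At termination, the matrix determinant lemma gives

$$\Delta_q=\sum_\ell c_\ell\log\frac{1+s\sum_{i\le\ell}g_{qi}}{1+s\sum_{i<\ell}g_{qi}}.$$

Let $g_q=\sum_\ell g_{q\ell}$. Using $c_\ell\ge1$ and $\log(x/y)\ge(x-y)/x$, we obtain

$$\Delta_q\ge\log(1+sg_q),\qquad\Delta_q\ge\frac{s\sum_\ell c_\ell g_{q\ell}}{1+sg_q}.$$

Take $\mathcal A(\delta)=\{q:sg_q(\delta)>1\}$ and use $\sum_qw_q\Delta_q(\delta)\le5\theta$. ∎

### A.2 The fit

**Lemma 2.** *Let $X\sim\mathrm{Bin}(B,p)$ and $t=Bp(1-p)\ge200$. Let $\bar X$ be the integer in $[Bp-t/2,Bp+t/2]$ nearest to $X$, and let $\bar Y=Y(\bar X)$. Then*

$$\mathbb P(\bar X\ne X)\le2e^{-t/10},\qquad\Big|\mathbb E\bar Y-\log\frac p{1-p}\Big|\le e^{-t/40},$$

*and $\mathbb Ee^{x(\bar Y-\mathbb E\bar Y)}\le e^{8x^2/t}$ for all real $x$.*

*Proof.* The first claim is Bernstein's inequality.

The identity $\sum_{j\le k}1/j=\int_0^1\frac{1-x^k}{1-x}dx$ gives

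$$\mathbb EY(X)=\sum_{j=1}^B\frac{p^j-(1-p)^j}j.$$

The infinite series equals $\log(p/(1-p))$, and the omitted tail has absolute value at most $e^{-t}/t$. The increments of $Y$ are $1/(k+1)+1/(B-k)\le2$. By Cauchy–Schwarz,

$$\mathbb E|Y(X)-\bar Y|\le2\,\mathbb E\big[|X-Bp|\mathbf 1_{\{\bar X\ne X\}}\big]\le2\sqrt{2t}\,e^{-t/20}.$$

For $t\ge200$ these two errors sum to at most $e^{-t/40}$.

Inside the clipping interval the increments are at most $2/t$. Thus $\bar Y$ is a $(2/t)$-Lipschitz function of $X$, with range of length at most 2. Let $X'$ be an independent copy of $X$. For $|x|\le t/2$, symmetrization bounds the moment generating function by

$$\mathbb E\cosh\frac{2x(X-X')}t=\Big[1+2p(1-p)\Big(\cosh\frac{2x}t-1\Big)\Big]^B\le e^{8x^2/t}.$$

For $|x|>t/2$, the bound $e^{2|x|}$ suffices. ∎

**Lemma 3.** *Fix a criterion with logit $f$ and variance $v=\sigma'(f)$. Fix at most $3\cdot2^m$ batches with positive weights. Suppose that $B_iv(\delta_i)\ge\max\{\omega_i,\Gamma\}$ and*

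$$LL^\top=\sum_i\omega_iz(\delta_i)z(\delta_i)^\top\succeq G_0.$$

*Then there is a random vector $\zeta$ such that $\mathbb E\exp(\langle x,\zeta\rangle^2/128)\le2$ for every unit vector $x$, and such that, with probability at least $1-2^{m+3}e^{-\Gamma/128}$, the fit satisfies*

$$\widehat f(\delta)-f(\delta)=\langle L^{-1}z(\delta),\zeta\rangle\in[-1/\rho,1/\rho]\qquad\text{for all }\delta\in\mathcal D.\tag{8}$$

*Proof.* Set $\zeta=L^{-1}\sum_i\omega_iz(\delta_i)(\bar Y_i-f(\delta_i))$. For a unit vector $x$,

$$\langle x,\zeta\rangle=\sum_ia_i(\bar Y_i-f(\delta_i))\qquad\text{with}\qquad\sum_ia_i^2/\omega_i=1.$$

Put $t_i=B_iv(\delta_i)$. By Lemma 2 and Cauchy–Schwarz, the squared mean of this sum is at most

$$\sum_it_ie^{-t_i/20}\le3\cdot2^m\,\Gamma e^{-\Gamma/20}\le1.$$

Its centered part $U$ satisfies $\mathbb Ee^{\lambda U}\le e^{8\lambda^2}$. Averaging over a Gaussian $\lambda$ gives $\mathbb Ee^{U^2/64}\le\sqrt2$. Since $\langle x,\zeta\rangle^2\le2U^2+2$, the moment bound follows.

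The equality in (8) holds unless some batch is clipped, which has probability at most $6\cdot2^me^{-\Gamma/10}$. By (7), $\|L^{-1}z(\delta)\|\le1/(\rho\sqrt\Gamma)$. Markov's inequality and a union bound then give the inclusion in (8), except with probability $2\cdot2^me^{-\Gamma/128}$. ∎

### A.3 Proof of Theorem 1

**The sweeps.** Put $\Gamma'=\rho^2\Gamma$, and imagine that the sweeps continue forever.

After $\lceil16\kappa\Gamma'\rceil$ sweeps, a given criterion is unresolved with probability at most $4de^{-2\Gamma'}\le\alpha\eta/32$, by Chernoff's bound. Markov's inequality for the unresolved weight shows that $B_0\le\lceil16\kappa\Gamma'\rceil$, except with probability $\alpha/4$.

Fix $q$, and let $v$ be the minimum of $v_q$ on the base list. Suppose that $q$ is resolved in Step 2 and $B_0v<\Gamma'$. Then the rarer outcome at a minimizing entry occurs at least $8\Gamma'$ times in the first $\lfloor\Gamma'/v\rfloor$ sweeps. Its expected count is at most $2\Gamma'$, so this has probability at most $e^{-\Gamma'}$.

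**Successful criteria.** Call $q$ *prepared* if it is resolved in Step 2, $B_0v_q\ge\Gamma'$ on the base list, and $\max|\widetilde f_q-f_q|\le1$. This is determined before Step 5.

The function $\log\sigma'$ is 1-Lipschitz, so a prepared criterion has $v_q\ge u_q/3$. Its positively weighted batches in Step 5 therefore satisfy Lemma 3, conditionally on the past. Let $\zeta_q$ be the resulting vector. Call $q$ *successful* if it is prepared and its final fit satisfies (8).

Apply Lemma 3 to both fits. A given criterion is resolved but unsuccessful with probability at most

$$e^{-\Gamma}+2^{m+4}e^{-\Gamma/128}\le\alpha\eta/32.$$

By Markov's inequality, such criteria have weight at most $\eta/8$, except with probability $\alpha/4$. All unsuccessful criteria together then have weight at most $\eta/4$.

**Errors by level.** For prepared $q$, let $\zeta_{q\ell}$ be the level-$\ell$ block of $\zeta_q$, and put

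$$M_{q\ell}=\max_\delta\frac{|\langle y_{q\ell}(\delta),\zeta_{q\ell}\rangle|}{\|y_{q\ell}(\delta)\|},$$

with $0/0=0$. For other $q$, put $M_{q\ell}=0$. The maximum involves at most $2^{k_\ell}$ unit vectors. Conditionally on Steps 1–4, convexity gives

$$\mathbb E\exp\Big(\frac1{128}\sum_qw_qM_{q\ell}^2\Big)\le\sum_qw_q\,\mathbb Ee^{M_{q\ell}^2/128}\le2^{k_\ell+1}.$$

This uses no independence between criteria. Except with probability $\sum_\ell2e^{-k_\ell}\le\alpha/2$, we thus have

$$\sum_qw_qM_{q\ell}^2\le256k_\ell\qquad\text{for all }\ell.\tag{9}$$

**Accuracy.** Work outside the three exceptional events, and fix $\delta$. Unsuccessful criteria contribute at most $\eta/4$ to $|\widehat V(\delta)-V(\delta)|$.

For a successful criterion, every point between $f_q(\delta)$ and $\widehat f_q(\delta)$ is within 2 of $\widetilde f_q(\delta)$. Hence

$$|\sigma(\widehat f_q)-\sigma(f_q)|\le\min\{\tfrac14,\,8\sigma'(\widetilde f_q)\}\,|\widehat f_q-f_q|.$$

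Successful criteria with $u_q(\delta)=0$ contribute at most $8\theta/\rho$. Those in $\mathcal A(\delta)$ contribute at most $2\theta/\rho$. Together this is at most $\eta/8$.

The remaining criteria have $\sigma'(\widetilde f_q(\delta))\le\sqrt{u_q(\delta)}$. By Cauchy–Schwarz, Lemma 1, (9) and (6), their contribution is at most

$$8\sum_{q\notin\mathcal A(\delta)}w_q\sum_\ell\sqrt{g_{q\ell}(\delta)}\,M_{q\ell}\le8\sqrt{\frac{10d}n}\sqrt{\sum_\ell\frac{256k_\ell}{c_\ell}}\le C\sqrt{\frac{\mathcal T}n}.$$

This is at most $\eta/8$ for large $C_1$. The total error is at most $\eta/2$.

**Cost.** By Lemma 1, the number of queries is at most

$$6dB_0+3n+8d\Gamma\log(1+n)/\theta^2\le C\big(\kappa d\rho^2\Gamma+n+d\Gamma\log(1+n)\big).$$

Cauchy–Schwarz gives $W^2\le2md$, so $\mathcal T\le2d\Lambda$. Also $\Gamma\le C\Lambda$, and therefore $\rho^2\le C(d\Lambda/\mathcal T)\log(\mathcal T/\eta)$. Substitution gives (4). ∎

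### A.4 Proof of Corollary 1

In phase $j$, run Algorithm 1 with tolerance $\eta_j=2^{-j-1}$ and error probability $\alpha/(2j^2(1+|\mathcal M|))$. Run it once with weights $w$, and once with all weight on each $q\in\mathcal M$. This yields estimates $\widehat V$ and $\widehat p_q$.

Stop and return $\widehat\delta$ if it satisfies both of these conditions:

- $\widehat p_q(\widehat\delta)\ge\tau_q+\eta_j/2$ for all $q\in\mathcal M$.
- Every other $\delta$ has $\widehat V(\delta)<\widehat V(\widehat\delta)-\eta_j$, or has $\widehat p_q(\delta)<\tau_q-\eta_j/2$ for some $q\in\mathcal M$.

With probability at least $1-\alpha$, the conclusion of Theorem 1 holds in every run. On that event, only the best feasible configuration can satisfy these conditions. Moreover $\delta^\star$ satisfies them once $2\eta_j<\Delta$, which holds at $j=J$. ∎

## APPENDIX B: PROOF OF THE LOWER BOUND

Fix an algorithm that meets the definition of $N^\star$ with budget $N$. Write $\chi_j(\delta)=1-2\delta_j$ and $\chi_0=1$. We prove the two terms of $\mathcal T$ separately.

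### B.1 The confidence term

For $x\in\{\pm1\}^m$, put

$$F_x=\frac1{d-1}\Big(\sum_jx_j\chi_j+\sum_{ij\in E}x_ix_j\chi_i\chi_j\Big).$$

Then $|F_x|\le1=\max F_x$. For uniform $x$ and fixed $\delta$, the variable $F_x(\delta)$ has mean 0 and variance $1/(d-1)$.

Under $\mathbb P_x$, let all criteria share one label with logit $12\eta F_x$. Under $\mathbb P_0$, let that logit be 0. By (5), $12\eta\le h$.

Since $\sigma'\ge1/6$ on $[-1,1]$, the event $\{\tau\le N,\ F_x(\widehat\delta)\ge1/2\}$ has $\mathbb P_x$-probability at least $1-\alpha$. By Cantelli's inequality, its $\mathbb P_0$-probability averages to at most $4/(d+3)\le1/2$.

A query at $\delta$ contributes $\log\cosh(6\eta F_x(\delta))\le18\eta^2F_x(\delta)^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_x)$. Apply the chain rule and data processing to $x$ together with the first $N$ rounds. This gives

$$\frac{18N\eta^2}{d-1}\ge\frac12\log\frac1{4\alpha(1-\alpha)}\ge\frac1{10}\log\frac1\alpha.$$

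As $W^2\le2md$, this also proves Theorem 2 for bounded $m$. It remains to prove $N\ge cW^2/\eta^2$ for large $m$. Below, $o(1)$ refers to $m\to\infty$, uniformly in all other parameters.

### B.2 Two lemmas

The first lemma is a standard sparse construction of bounded independence (compare Siegel, 2004).

**Lemma 4.** *If positive integers $a,b,k$ satisfy $9bk^{7/2}\le a^{9/2}$, there is a map $\{0,1\}^{9a}\to\{0,1\}^b$ with two properties. Each output bit is the parity of nine input bits. A uniform input gives $k$-wise independent uniform output bits.*

*Proof.* Split the inputs into nine groups of size $a$. Let each output choose one input from each group, uniformly and independently.

A fixed set of $j$ output forms sums to zero over $\mathbb F_2$ only if its choices pair up in every group. This has probability at most $(j/a)^{9j/2}$. The expected number of such sets with $1\le j\le k$ is at most

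$$\sum_{j=1}^k\big(ebj^{7/2}a^{-9/2}\big)^j\le\sum_{j\ge1}(e/9)^j<1.$$

For some choice, therefore, any $k$ or fewer output forms are linearly independent. ∎

Fix $\lambda=1/20$ and an even $p\ge2$. Let $\Phi$ be a matrix with $b$ orthonormal columns, and put

$$Z=\lambda\Phi y+(I-\lambda^2\Phi\Phi^\top)^{1/2}G,\tag{10}$$

where $G$ is standard Gaussian and independent of $y$. We consider two laws for $y$.

- Under the *null* $P_0$, $y$ is standard Gaussian. Then so is $Z$.
- Under the *planted* law $P_1$, $y_j=s_j|N_j|$. The signs $s_j$ are $2p$-wise independent and uniform. The $N_j$ are independent standard Gaussians, independent of $s$.

A learner adaptively chooses $v_1,\dots,v_n$ and observes each $\langle v_t,Z\rangle$ with independent $N(0,1)$ noise. Its transcript includes its private randomness. Put

$$\Pi=I-\Big(I+\sum_tv_tv_t^\top\Big)^{-1}.$$

**Lemma 5.** *Let $F$ be a transcript event on which $\operatorname{tr}(\Phi^\top\Pi\Phi)\le p/2$. Then*

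$$P_1(F)\ge P_0(F)-\frac{8b}{\lambda^4p^2}-2^{1-p}.$$

We bound the likelihood from below by a polynomial. Polynomial sandwiching, and the combination of bounded independence with noise, come from pseudorandomness (Bazzi, 2009; Haramaty et al., 2018).

*Proof.* Under $P_0$, the posterior of $Z$ is Gaussian with covariance $I-\Pi$. Also $y\mid Z\sim N(\lambda\Phi^\top Z,(1-\lambda^2)I)$. The posterior of $y$ is therefore $N(\mu,I-A)$ for some $\mu$, where

$$A=\lambda^2\Phi^\top\Pi\Phi\preceq\lambda^2I.$$

The variable $\|\mu\|^2-\operatorname{tr}A$ is a conditional expectation of $\|y\|^2-b$, so its second moment is at most $2b$. It exceeds $\lambda^2p/2$ with $P_0$-probability at most $8b/(\lambda^4p^2)$. On the rest of $F$,

$$\|\mu\|^2\le\lambda^2p,\qquad\operatorname{tr}A\le\lambda^2p.$$

Fix such a transcript. It suffices to show that its likelihood ratio $dP_1/dP_0$ is at least $1-2^{1-p}$.

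The law of the transcript given $y$ is the same under both priors. By Bayes' rule, the ratio is $E_1e^R/E_0e^R$. Here $E_i$ integrates $y$ against its prior under $P_i$, and

$$R(y)=\langle u,y\rangle-\tfrac12y^\top\big((I-A)^{-1}-I\big)y,\qquad u=(I-A)^{-1}\mu.$$

We have $\|u\|\le2\lambda\sqrt p$ and $|R(y)|\le|\langle u,y\rangle|+y^\top Ay$. For a standard Gaussian $g$, the $L^p$ norms satisfy

$$\|\langle u,g\rangle\|_p\le\sqrt p\,\|u\|\le2\lambda p,\qquad\|g^\top Ag\|_p\le\operatorname{tr}A+2p\|A\|\le3\lambda^2p.$$

For the second bound, let $X=g^\top Ag$. Gaussian integration by parts gives $\mathbb EX^k\le(\operatorname{tr}A+2(k-1)\|A\|)\,\mathbb EX^{k-1}$, which we iterate.

Under the posterior, write $y=\mu+(I-A)^{1/2}g$. Then $|\langle u,\mu\rangle|\le2\lambda^2p$ and $y^\top Ay\le2\lambda^4p+2g^\top Ag$. Thus, under both the null prior and the posterior,

$$\|R\|_p\le(2\lambda+8\lambda^2+2\lambda^4)p\le3\lambda p.$$

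Let $T(x)=\sum_{i<p}x^i/i!$. Since $p$ is even,

$$0\le e^x-T(x)\le x^p(1+e^x)/p!.$$

The polynomial $T(R(y))$ has degree below $2p$, so $E_1T(R)=E_0T(R)$. Consequently

$$\frac{E_1e^R}{E_0e^R}\ge1-\frac{E_0R^p}{p!\,E_0e^R}-\frac{E_0[R^pe^R]}{p!\,E_0e^R}.$$

The last fraction is the posterior mean of $R^p/p!$. Jensen's inequality gives $E_0e^R\ge e^{-\lambda^2p}$. Using $p!\ge(p/e)^p$, the ratio is at least

$$1-(3e\lambda)^p\big(e^{\lambda^2p}+1\big)\ge1-2^{1-p}.\qquad∎$$

### B.3 The hard instances

**Choosing interactions.** Draw disjoint sets $\mathcal I,\mathcal J\subset[m]$ uniformly, each of size $m'=\lfloor m/12\rfloor$. Let $e_j$ count the neighbors of $j$ in $\mathcal I$. Since $\sqrt{1+e_j}\ge(1+e_j)/\sqrt{1+\deg j}$,

$$\mathbb E\sum_{j\in\mathcal J}\sqrt{1+e_j}\ge(m'/m)^2W.$$

Fix sets that attain at least this value.

For $j\in\mathcal J$, let $D_j$ be the largest power of two not exceeding $1+e_j$. Choose a set $\mathcal N_j$ of $D_j$ indices from among $0$ and the neighbors of $j$ in $\mathcal I$. The *class* $\mathcal J_D$ consists of the $b_D$ factors with $D_j=D$.

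Delete from $\mathcal J$ every class with $b_D<m^{1/3}$. This lowers $\sum_j\sqrt{D_j}$ by $O(m^{5/6})$, whereas $W\ge m$. Hence

$$W':=\sum_Db_D\sqrt D\ge cW,\qquad\sum_{j\in\mathcal J}D_j\le\sqrt m\,W'.$$

For coefficients $Z_{ji}$, define

$$g(\delta)=\varepsilon\sum_{j\in\mathcal J}\chi_j(\delta)\sum_{i\in\mathcal N_j}Z_{ji}\chi_i(\delta),\qquad\varepsilon=\frac{20\eta}{\lambda W'}.$$

This function is linear in $z(\delta)$.

**Codes.** Lemma 4 provides the following codes for large $m$.

- On $\mathcal I$, take $a=\lceil m^{1/4}\rceil$ and obtain a 4-wise independent code.
- On $\mathcal J_D$, take $a=\lfloor\lambda^2b_D/1200\rfloor$ and obtain a $2p_D$-wise independent code. Here $p_D$ is even and $p_D\ge\gamma b_D$, for a universal $\gamma\in(0,1)$.

Represent the input bits of these codes by distinct factors outside $\mathcal I\cup\mathcal J$. Give each output factor $j$ three further factors $t_{j1},t_{j2},t_{j3}$. In total we need at most $7m'+9\lceil m^{1/4}\rceil$ extra factors, and these are available.

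For each output factor, consider the equation

$$(\text{sum of its nine input bits})-\delta_j-2t_{j1}-4t_{j2}-8t_{j3}=0.\tag{11}$$

It is solvable in the three extra bits exactly when $\delta_j$ is the required parity. Call $\delta$ *valid* if it satisfies all these equations.

**Enforcing validity.** Divide the equations into $r$ packets, each of size at most $\lceil m/r\rceil$. We merge each packet by positional encoding, as in knapsack reductions (Karp, 1972). If packet $i$ has left-hand sides $R_{i1},R_{i2},\dots$, put

$$\ell_i=\frac h8\sum_k16^{-k}R_{ik}.$$

Each $R_{ik}$ is an integer of absolute value at most 15. Therefore $|\ell_i|\le h/8$. If any equation in the packet fails, then $|\ell_i|\ge(h/8)16^{-\lceil m/r\rceil}$.

Let $\omega_1,\dots,\omega_{2r}\ge\omega$ be the weights of the groups of criteria. Set $\pi_q=\omega\ell_i/\omega_{2i-1}$ on group $2i-1$, and $\pi_q=-\omega\ell_i/\omega_{2i}$ on group $2i$. Set $\pi_q=0$ for all other criteria. These affine functions satisfy $|\pi_q|\le h/8$ and $\sum_qw_q\pi_q=0$. Define

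$$f_q=h/2+g+\pi_q,\qquad\Delta_0=h^3\omega^2\,256^{-\lceil m/r\rceil}/6000.$$

By (5), we may assume $\eta\le\Delta_0/(8000\sqrt m)$.

Suppose that $\max|g|\le\Delta_0$. Then all logits lie in $[h/4,3h/4]$, where $\sigma'\ge1/5$ and $\sigma''\le-h/45$. Taylor's theorem gives

$$V=\sigma(h/2+g)\ \text{ at valid }\delta,\qquad V\le\sigma(h/2+g)-\Delta_0\ \text{ at invalid }\delta.$$

The function $\sigma(h/2+g)$ varies by at most $\Delta_0/2$. Hence

$$\text{every }\eta\text{-optimal }\delta\text{ is valid and satisfies }g(\delta)\ge\max_{\text{valid}}g-5\eta.\tag{12}$$

**Two priors.** Let $\xi\in\{\pm1\}^{\mathcal I}$ be the sign vector of a random codeword on $\mathcal I$, and put $\xi_0=1$. For each class, let $\Phi_D$ have one column for every $j\in\mathcal J_D$. That column equals $\xi_i/\sqrt D$ in coordinate $(j,i)$ for $i\in\mathcal N_j$, and is zero elsewhere. The columns are orthonormal.

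Given $\xi$, draw the coefficient blocks of the classes independently by (10). Under $\mathbb Q_0$, all blocks are null. Then $Z$ is standard Gaussian and independent of $\xi$. Under $\mathbb Q_1$, all blocks are planted, with signs from the codes on the classes.

Under $\mathbb Q_0$, the class-$D$ part of $g(\delta)$ has law $N(0,\varepsilon^2b_DD)$. As $\delta$ ranges over valid configurations, the number of distinct such variables is at most

$$2^{9\lceil m^{1/4}\rceil+\lambda^2b_D/128}\le e^{\lambda^2b_D/64}.$$

Each exceeds $\varepsilon\lambda b_D\sqrt D/4$ with probability at most $e^{-\lambda^2b_D/32}$. There are $O(\log m)$ classes, so

$$\mathbb Q_0\Big(\max_{\text{valid}}g\le5\eta\Big)=1-o(1).\tag{13}$$

Under $\mathbb Q_1$, choose a valid configuration with signs $\xi$ on $\mathcal I$ and the planted signs on $\mathcal J$. Its value of $g$ is

$$\varepsilon\sum_{j\in\mathcal J}\sqrt{D_j}\Big(\lambda|N_j|+\sqrt{1-\lambda^2}\,N_j'\Big),$$

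where all $N_j,N_j'$ are independent standard Gaussians. The mean is $20\sqrt{2/\pi}\,\eta>15.9\eta$. The variance is at most $\varepsilon^2\sqrt m\,W'=o(\eta^2)$.

Also $\mathbb E\max|g|\le\varepsilon\sum_jD_j\le400\sqrt m\,\eta\le\Delta_0/20$. Chebyshev's and Markov's inequalities now give

$$\mathbb Q_1\Big(\max_{\text{valid}}g\ge15\eta,\ \max|g|\le\Delta_0\Big)\ge0.95-o(1).\tag{14}$$

### B.4 From the algorithm to a test

Suppose that we can observe $g(\delta)+N(0,1)$ at any chosen $\delta$. We simulate labels using the classical exit law of Brownian motion.

Fresh observations at $\delta$, joined by independent Brownian bridges, form a Brownian motion $X_t$ with drift $g(\delta)$. Let label $q$ be 1 if

$$X_t+(h/2+\pi_q(\delta))\,t$$

first leaves $(-\frac12,\frac12)$ through the upper endpoint. A Brownian motion with drift $f$ does so with probability $\sigma(f)$. On the event in (14), the labels therefore obey (A1).

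On that event all drifts are positive. Every label is then settled by the end of any unit interval in which the driftless motion rises by at least 1. Each interval has probability above $1/7$ of doing so. One simulated query thus uses at most 7 observations in expectation.

The test runs the algorithm for at most $N$ simulated queries and at most $140N$ observations. If the algorithm returns a valid $\widehat\delta$ within these limits, the test takes $\lceil4/\eta^2\rceil$ further observations there. It *accepts* if their average exceeds $7.5\eta$. In every other case it rejects. The test uses at most

$$n=140N+\lceil4/\eta^2\rceil$$

observations, and we pad it to exactly $n$.

On the event in (14), the observation limit is exceeded with probability at most $1/20$. Under either prior, the final average errs by $2.5\eta$ or more with probability at most $1/20$. By (12)–(14) and $\alpha\le1/4$,

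$$\mathbb Q_0(\text{reject})\ge0.95-o(1),\qquad\mathbb Q_1(\text{reject})\le0.4+o(1).\tag{15}$$

### B.5 The test needs many observations

An observation at $\delta$ measures the class-$D$ block along the vector with entries $\varepsilon\chi_j(\delta)\chi_i(\delta)$. Let $\Pi_D$ be the matrix of Lemma 5 built from these vectors. It depends only on the queried configurations.

We have $0\preceq\Pi_D\preceq I$ and $\Pi_D\preceq\sum_tv_tv_t^\top$. The diagonal entries of $\Pi_D$ are therefore at most $x:=n\varepsilon^2$. Suppose, for a contradiction, that $x\le\gamma^2/128$. Define

$$\mathcal B=\big\{\operatorname{tr}(\Phi_D^\top\Pi_D\Phi_D)>p_D/2\text{ for some }D\big\}.$$

Under $\mathbb Q_0$, the vector $\xi$ is independent of the transcript. Condition on the transcript. Let $\Pi^j$ be the $D\times D$ diagonal block of $\Pi_D$ belonging to $j\in\mathcal J_D$. Its contribution to the trace is

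$$\frac1D\sum_{i,i'\in\mathcal N_j}\Pi^j_{ii'}\xi_i\xi_{i'}.$$

By 4-wise independence, the products $\xi_i\xi_{i'}$ with $i<i'$ are centered and orthonormal. This includes those with $i=0$. The contribution thus has mean at most $x$, and variance at most

$$2D^{-2}\operatorname{tr}\big((\Pi^j)^2\big)\le2D^{-2}\operatorname{tr}\Pi^j\le2x/D.$$

The whole trace has mean at most $b_Dx\le\gamma b_D/4$ and standard deviation at most $b_D\sqrt{2x/D}$. Since $p_D\ge\gamma b_D$, Chebyshev's inequality gives

$$\mathbb Q_0(\mathcal B)\le\sum_{D=1,2,4,\dots}\frac{32x}{\gamma^2D}\le\frac12.$$

Let $F=\{\text{reject}\}\setminus\mathcal B$. Pass from $\mathbb Q_0$ to $\mathbb Q_1$ by planting one class at a time. At each step, condition on $\xi$ and on the coefficients of the other classes. Their joint law does not change at that step, and their contribution to each observation becomes known. The test is then a learner as in Lemma 5, and $F$ satisfies that lemma's trace condition. Summing over the classes gives

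$$\mathbb Q_1(F)\ge\mathbb Q_0(F)-\sum_D\Big(\frac8{\lambda^4\gamma^2b_D}+2^{1-p_D}\Big)\ge0.45-o(1).$$

The sum is $o(1)$ because there are $O(\log m)$ classes, each with $b_D\ge m^{1/3}$. This contradicts (15) for large $m$.

Hence $n>\gamma^2/(128\varepsilon^2)\ge cW^2/\eta^2$. Since $W\ge m$ is large, it follows that $N\ge cW^2/\eta^2$. Together with B.1, this proves Theorem 2. ∎

## APPENDIX C: PROOF OF THEOREM 3

Put $b=m-a$. Since $W\ge b\sqrt a$, the second claim follows from Theorem 2.

For the first claim, write a configuration in signs as $(x,y)\in\{\pm1\}^a\times\{\pm1\}^b$. The single logit has the form

$$f(x,y)=\mu_0(x)+\sum_{j=1}^by_j\mu_j(x),$$

with every $\mu_j$ affine. Hence

$$U(x):=\max_yf(x,y)=\mu_0(x)+\sum_{j=1}^b|\mu_j(x)|.$$

We estimate $U$ at all $x$. The logarithmic saving in estimating such a sum is due to Lepski et al. (1999) and Cai and Low (2011). Meisami (2026) uses it for the optimal value of a linear bandit. Screening regions by their optimal values is the idea behind the separation of Maiti et al. (2026).

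**Gaussian estimates.** Query every configuration $k$ times, and put $n=2^mk$. Clip each pass frequency to $[1/4,3/4]$, and call the result $\widehat p$. To its logit, add independent centered Gaussian noise of variance

$$\frac1k\Big(6-\frac1{\widehat p(1-\widehat p)}\Big)>0.$$

The interval $[\sigma(-1),\sigma(1)]$ lies in the interior of $[1/4,3/4]$. Let $k\to\infty$ with $m$ fixed. By the Berry–Esseen theorem and the delta method, the results can be coupled to have the form

$$f(\delta)+\sqrt{6/k}\,\big(G_\delta+o_P(1)\big),$$

uniformly over $|f|\le1$, with independent standard Gaussians $G_\delta$. Taking Walsh coefficients gives estimates

$$\widehat\mu_j(x)=\mu_j(x)+s\big(G_j(x)+o_P(1)\big),\qquad s^2=6(a+1)/n.$$

For each $x$, the variables $G_0(x),\dots,G_b(x)$ are independent standard Gaussians.

**Estimating absolute values.** Let $T=\sqrt{\frac12\log m}$ and

$$\psi(u)=\frac2\pi\int_0^T\frac{1-e^{t^2/2}\cos(tu)}{t^2}\,dt.$$

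For a standard Gaussian $G$, we have $\mathbb E\cos(t(u+G))=e^{-t^2/2}\cos(tu)$. Also $|u|=\frac2\pi\int_0^\infty(1-\cos tu)\,t^{-2}dt$. Together these give

$$\big|\mathbb E\psi(u+G)-|u|\big|\le2/T.$$

The sine integral is bounded by 2, so

$$|\psi'(u)|\le\frac2\pi\Big(2+\int_0^T\frac{e^{t^2/2}-1}t\,dt\Big)\le2e^{T^2/2}=2m^{1/4}.$$

Define

$$\widehat U(x)=\widehat\mu_0(x)+s\sum_{j=1}^b\psi\big(\widehat\mu_j(x)/s\big).$$

Since $\psi$ is Lipschitz, the $o_P(1)$ terms change $\widehat U$ by $o_P(s)$, uniformly in $f$. Without them, the bias is at most $2sm/T$. By the Gaussian Poincaré inequality, the variance is at most $5s^2m^{3/2}$.

There are at most $m^{1/4}$ values of $x$. Chebyshev's inequality bounds the probability that any of the estimates deviates from its mean by $sm/T$ by $5T^2m^{-1/4}$. For large $m$, and then large $k$, we conclude that

$$\max_x|\widehat U(x)-U(x)|\le4sm/T\le Cm/\sqrt n$$

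with probability at least $7/8$.

**Optimizing.** As $\eta\to0$, some $n\le Cm^2/\eta^2$ makes this error at most $\eta$. Let $\widehat x$ maximize $\widehat U$. Since $\sigma'\le1/4$, the subcube $x=\widehat x$ then contains an $\eta/2$-optimal configuration.

On that subcube the model has only main effects, so $\mathcal T=O(m^2)$. Run Algorithm 1 there with tolerance $\eta/2$ and error probability $1/8$. With probability at least $3/4$, the output is $\eta$-optimal and the total cost is at most $Cm^2/\eta^2+o(\eta^{-2})$. ∎
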